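# Minimax rates and a sharp threshold for testing differences between layers in dynamic multiplex networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dynamic multiplex network records $K$ types of edges among $n$ nodes at $T$ time points. Under a random dot product model, Baum, Sanna Passino and Gandy showed that differences between layer-specific latent positions can be detected once they exceed $\sqrt{\log n}$ in order, for dense graphs with $K$ and $T$ fixed. We determine the smallest detectable difference, up to constants, for arbitrary $K$, $T$ and edge density. In their setting it is $n^{-1/4}$. In general the answer has three regimes, and it jumps at the Kesten–Stigum threshold of the graph obtained by pooling the layers. Above this threshold, a polynomial-time permutation test that is valid in finite samples attains the optimal rate. Below it, no test detects all differences of the largest possible order.

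## 1 Introduction

Networks that carry several types of connection and are recorded repeatedly arise in areas such as neuroscience and computer security. Before the layers of such a network are merged or interpreted separately, one needs to know whether they differ by more than chance.

Baum et al. (2025) posed this question as a test for equality of layer-specific latent position matrices $X^1,\dots,X^K$. Their main result concerns dense graphs with $K$ and $T$ fixed. It gives a spectral test whose power tends to one when $K^{-1}\sum_k\|X^k-\bar X\|_F=\omega(\sqrt{\log n})$, where $\bar X$ is the average over layers. The critical value in that result is an unspecified constant.

In this work, we find the optimal separation for this problem. If edge probabilities are of order $\rho$, it is of order $\min(r,\sqrt n)$, where

$$
r^2=\frac{1}{\rho T\sqrt{nK}}\left(1+\frac1{\rho nK}\right),\tag{1}
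$$

provided that a signal-to-noise ratio $\lambda$ of the pooled graph stays above one. No logarithmic factor is lost, and $K$ and $T$ may grow at any speed. The constant one is sharp: if $\lambda$ is allowed to stay below it, the optimal separation is of order $\sqrt n$, the diameter of the parameter space. We are not aware of an earlier minimax result for this hypothesis.

Section 1.1 reviews related work, and Section 2 states the problem. The test and its guarantees are given in Section 3 and specialized to blockmodels in Section 4. All proofs are in Appendix A.

### 1.1 Background and related literature

#### 1.1.1 Statistical testing for graphs

The test of Baum et al. (2025) extends the two-graph test of Tang et al. (2017). Minimax two-sample theory was developed by Ghoshdastidar et al. (2020) without rank constraints, and by Jin et al. (2025), using cycle counts, for mixed membership models. In multilayer models with shared node positions, Liu et al. (2026) and Xie and Huang (2026) test equality of finite-dimensional layer parameters.

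Two works are closest to our result. Brahma et al. (2026) test whether two undirected graphs share an eigenspace, and prove that the optimal squared projection distance is $1/(n^{3/2}\rho)$. This corresponds to the first term of (1) with $K=2$ and $T=1$, so that exponent is already known for a related null hypothesis. Their data-driven test requires average degree $n\rho\gg\sqrt n$. Gangrade et al. (2018) treat two undirected two-community blockmodels, including those of bounded degree. They detect $n^{1/2+c}$ membership changes when the signal-to-noise ratio exceeds a large constant, and prove impossibility below a small constant. Our results concern the directed model of Baum et al. They cover general latent positions and all $K$, $T$ and $\rho$, exhibit the second term of (1), and locate the threshold exactly.

Our statistics have the form of the U-statistic of Chen and Qin (2010), and one of them is a signed count of four-cycles, in the spirit of Jin et al. (2025). We analyze the permutation test through two moments, as in Kim et al. (2022). The lower bounds use the second moment method (Ingster and Suslina, 2003; Banks et al., 2018).

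#### 1.1.2 Sparse latent position models

The threshold of Kesten and Stigum (1966) governs the recovery of two communities in sparse graphs. It is attained by counting self-avoiding or non-backtracking walks (Massoulié, 2014; Mossel et al., 2018; Hopkins and Steurer, 2017). Florescu and Perkins (2016) and Stephan and Zhu (2023) obtained such thresholds for very rectangular matrices.

We need a recovery statement that is uniform over aspect ratios and densities, and we prove one directly. It combines self-avoiding walks with three further known ideas: amplifying weak initial information by a local computation (see, for example, Mossel and Xu, 2016), deleting the diagonal of a Gram matrix (Florescu and Perkins, 2016), and using fresh data in each iteration (Feldman et al., 2015).

## 2 Problem setting

Let $K\ge2$ and $m=nT$. The $T$ adjacency matrices of layer $k$ are placed side by side to form $A^k\in\{0,1\}^{n\times m}$. Each column $j\in[m]$ corresponds to a node $i(j)$ and a time point, and we call the cell $(i(j),j)$ a *loop*. We write $\sigma_a(\cdot)$ for the $a$-th largest singular value, $\|\cdot\|$ for the Euclidean or operator norm, and $e_a$ for a standard basis vector. Rows of matrices are treated as column vectors.

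**Definition 2.1** (Dynamic multiplex random dot product graph; Baum et al., 2024). Let $\rho>0$, $X^1,\dots,X^K\in\mathbb R^{n\times d}$ and $Y\in\mathbb R^{m\times d}$ satisfy $P^k_{ij}:=\rho\langle X^k_i,Y_j\rangle\in[0,1]$ for all $i,j,k$. The entries $A^k_{ij}$ are zero at loops, and are independent $\mathrm{Bernoulli}(P^k_{ij})$ variables elsewhere. The vertical stack of the matrices $X^k$ is denoted by $X$.

**Definition 2.2** (Pooled graph). The pooled adjacency matrix, its population version and its signal-to-noise ratio are

$$
S=\sum_kA^k,\qquad M=\sum_kP^k=\rho K\bar XY^\top,\qquad \lambda=\frac{\sigma_d(M)^2}{\sigma_1(M)} .
$$

The null hypothesis is $H_0:X^1=\dots=X^K$. We measure departures from it by

$$
\delta_1=\frac1K\sum_k\|X^k-\bar X\|_F,\qquad \delta=\Big(\frac1K\sum_k\|X^k-\bar X\|_F^2\Big)^{1/2}.
$$

The first measure is that of Baum et al. (2025), and $\delta_1\le\delta$. We state upper bounds for $\delta$ and lower bounds for $\delta_1$, so every conclusion applies to both. Transposing each adjacency matrix gives the corresponding results for differences between time points.

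## 3 Methods and results

A difference between layers has the form $\rho(X^k-\bar X)Y^\top$. We therefore correlate the layer contrasts with an independent proxy for $Y$. The proxy is allowed to be very noisy.

Independence is obtained from two independent random splits. Given $\gamma\in(0,1/4)$, the columns are assigned independently to sets $J_0,J_*,J_1,J_2,\dots$. The probabilities are $1-2\gamma$ for $J_0$, $\gamma$ for $J_*$, and $\gamma_s=\gamma2^{-s}$ for $J_s$ with $s\ge1$. The nodes are divided into two groups by fair coin tosses. The columns outside $J_*$ are used to estimate the column space of $\bar X$.

> **Algorithm 1: Subspace estimation from the pooled graph.**
>
> **Input:** an upper bound $\bar d\le n$ on $d$, a seed rate $\eta\in(0,1)$, and an integer $\ell\ge1$.
>
> 1. Let $\Gamma_{ii'}=\sum\prod_{h=1}^{\ell}S_{i_{h-1}j_h}S_{i_hj_h}$. The sum is over distinct nodes $i=i_0,i_1,\dots,i_\ell=i'$ and distinct columns $j_1,\dots,j_\ell\in J_0$.
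> 2. Draw $\Omega\subseteq[n]$ by including each node independently with probability $\eta$. Let $E_0=\operatorname{span}\{\Gamma e_i:i\in\Omega\}$, enlarged to dimension $\bar d$ if it is smaller. Put $d_0=\dim E_0$.
> 3. For $s=1,2,\dots$, as long as $d_{s-1}>\bar d$, set $d_s=\max(\bar d,\lfloor d_{s-1}/4\rfloor)$. Let $\hat G_s$ be $\sum_{j\in J_s}S_{\cdot j}S_{\cdot j}^\top$ with its diagonal set to zero. Compress $\hat G_s$ to $E_{s-1}$, and let $E_s\subset E_{s-1}$ be spanned by the $d_s$ eigenvectors with the largest absolute eigenvalues.
>
> **Output:** an orthonormal basis $\hat U\in\mathbb R^{n\times\bar d}$ of the last subspace.

Arbitrary choices are made by a fixed rule. For fixed $\ell$, the running time is polynomial in $n$, $K$ and $T$.

Let $I$ be one group of nodes and $I'$ the other. For $j\in J_*$, define a contrast vector and two proxies:

$$
Z_j=\big(A^k_{ij}-S_{ij}/K\big)_{i\in I,\,k\in[K]},\qquad R_j^{(1)}=(A^k_{ij})_{i\in I',\,k\in[K]},\qquad R_j^{(2)}=\sum_{i\in I'}S_{ij}\hat U_i .
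$$

For either proxy $R$, the test statistic is

$$
\psi=\sum_{j\ne j'\in J_*}\langle Z_j,Z_{j'}\rangle\langle R_j,R_{j'}\rangle.\tag{2}
$$

The two choices of $I$ and the two proxies give four statistics. Algorithm 2 in Section 3.2 combines them into a $p$-value $p_{\rm test}$, using $n_{\rm perm}$ permutations. The value of $\rho$ is not used.

### 3.1 Key results

We use two regularity conditions, in which $\kappa\in(0,1)$ is a constant.

**Assumption 1** (Conditioning of the latent positions). All rows of $X$ and $Y$ have norm at most one, $\sigma_d(X)\ge\kappa\sqrt{nK}$, and $\sigma_d(Y)\ge\kappa\sqrt{nT}$.

**Assumption 2** (Conditioning of the average layer). $\sigma_d(\bar X)\ge\kappa\sqrt n$.

After rescaling, Assumption 1 follows from the conditions of Baum et al. (2025); see Section A.6. It implies $\delta^2\le n$. Since $X^\top X/K=\bar X^\top\bar X+K^{-1}\sum_k(X^k-\bar X)^\top(X^k-\bar X)$, it also implies

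$$
\sigma_d(\bar X)^2\ge\kappa^2n-\delta^2.\tag{3}
$$

Up to the value of $\kappa$, Assumption 2 can thus fail only for differences of the largest order. Under both assumptions,

$$
\kappa^2\theta\le\sigma_d(M)\le\sigma_1(M)\le\theta,\qquad \kappa^4\theta\le\lambda\le\theta,\qquad\text{where }\theta=\rho nK\sqrt T.\tag{4}
$$

**Theorem 3.1** (Level). *Under $H_0$, for all $n,K,T,\rho$, all tuning parameters and all $\alpha\in(0,1)$, we have $\mathbb P(p_{\rm test}\le\alpha)\le\alpha$.*

**Theorem 3.2** (Power). *Fix $1\le d\le\bar d$ and $\kappa,\varepsilon,\beta\in(0,1)$, and set $\gamma=\varepsilon/8$. There exist $\eta,\ell,C,n_0$, depending only on these quantities, such that the following hold whenever $n\ge n_0$, $K\ge2$, $T\ge1$, $\rho>0$, $\delta>0$, $\alpha\in(0,1)$ and $n_{\rm perm}\ge8/\alpha$.*

*(a) Under Assumptions 1 and 2, if $\lambda\ge1+\varepsilon$, then, with $r$ as in (1),*

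$$
\mathbb P(p_{\rm test}>\alpha)\le\beta+\frac C\alpha\Big(\frac{r^2}{\delta^2}+\frac1n\Big).
$$

*(b) Under Assumption 1 alone,*

$$
\mathbb P(p_{\rm test}>\alpha)\le\frac C\alpha\Big(\frac{\tilde r^2}{\delta^2}+\frac1n\Big),\qquad \tilde r^2=\frac1{\rho T\sqrt{nK}}\Big(1+\frac1{\rho\sqrt{nK}}\Big).
$$

To state the converse, let $\mathcal C(L)$ be the set of parameters $(\rho,X,Y)$ that satisfy Assumptions 1 and 2 and have $\lambda\ge L$. Define

$$
r_L^2=\sqrt{nK}\Big(\frac1{L\sqrt T}+\frac1{L^2}\Big),\qquad \kappa_d=\frac1{60\sqrt d}.
$$

Then $r=r_\theta$, which by (4) has the same order as $r_\lambda$.

**Theorem 3.3** (Lower bounds). *Fix $d\ge2$, $\kappa\le\kappa_d$ and $\varepsilon,\beta\in(0,1)$. There exist $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, $K\ge2$, $T\ge1$ and $0<L\le\kappa_d^4nK\sqrt T$. Consider any test, possibly randomized, that has level $\alpha$ on the null parameters in $\mathcal C(L)$.*

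*(a) Its power is at most $\alpha+\beta$ at some member of $\mathcal C(L)$ with $\delta_1^2\ge c\min(n,r_L^2)$.*

*(b) If $L\le1-\varepsilon$, its power is at most $\alpha+\beta$ at some member of $\mathcal C(L)$ with $\delta_1^2\ge cn$.*

The upper end of the range of $L$ corresponds to dense graphs. Now fix $\alpha,\beta>0$ with $\alpha+\beta<1$. The minimax separation $\delta_*(L)$ is the infimum of those $u$ for which some test on $\mathcal C(L)$ has level $\alpha$ and has power at least $1-\beta$ whenever $\delta\ge u$.

**Corollary 1** (Minimax separation). *Under the conditions of Theorem 3.3, for all large $n$ and uniformly in $K$, $T$ and $L$,*

$$
\delta_*(L)^2\asymp
\begin{cases}
\min\Big\{n,\ \sqrt{nK}\Big(\dfrac1{L\sqrt T}+\dfrac1{L^2}\Big)\Big\},&L\ge1+\varepsilon,\\[2mm]
n,&L\le1-\varepsilon.
\end{cases}
$$

*The same holds when separation is measured by $\delta_1$.*

There are three regimes. For $L\ge\sqrt T$, the first term of $r_L^2$ dominates. For $1+\varepsilon\le L\ll\sqrt T$, the second term dominates; in the least favorable models, most columns of $S$ are then empty. Finally, as $L$ falls through one, the separation jumps from $(nK)^{1/4}$ to $\sqrt n$ whenever $K=o(n)$.

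**Corollary 2** (Removing Assumption 2).

*(a) Fix $d,\bar d,\kappa,\alpha,\beta$. There are tuning parameters and a constant $C$ such that, for large $n$, the test has power at least $1-\beta$ whenever Assumption 1 holds, $\rho n\sqrt{KT}\ge C$ and $\delta\ge Cr$.*

*(b) Let $K,T,d$ be fixed and $\rho=1$. Suppose, as in Baum et al. (2025), that $X^\top X/n$ and $Y^\top Y/n$ converge to positive definite matrices. If $\delta_1=\omega(n^{-1/4})$, the power tends to one at every fixed level, and also at levels tending to zero slowly enough.*

Part (b) replaces $\sqrt{\log n}$ by $n^{-1/4}$. The earlier condition requires more than $\log n$ nodes to change. The new one is met when a single node moves in a single layer by $\omega(n^{-1/4})$.

Theorem 3.2(a) rests on the following guarantee for Algorithm 1. Only a constant correlation with the truth is needed, and this is what allows the test to work down to the threshold.

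**Theorem 3.4** (Weak subspace recovery). *Fix $1\le d\le\bar d$ and $\kappa,\varepsilon,\beta\in(0,1)$, and set $\gamma=\varepsilon/8$. There exist $\eta,\ell,c>0$ and $n_0$, depending only on these quantities, such that under Assumptions 1 and 2, if $\lambda\ge1+\varepsilon$ and $n\ge n_0$, then*

$$
\mathbb P\{\sigma_d(\hat U^\top\bar X)\ge c\sqrt n\}\ge1-\beta .
$$

### 3.2 Estimating the null distribution via permutation

Under $H_0$, the $K$ entries in any one cell are exchangeable. The statistic (2) can therefore be calibrated without estimating edge probabilities.

> **Algorithm 2: Permutation test.**
>
> 1. Draw the two splits and run Algorithm 1.
> 2. For each of the four statistics $\psi$, and for $u=1,\dots,n_{\rm perm}$, permute $(A^1_{ij},\dots,A^K_{ij})$ uniformly and independently in every cell $(i,j)\in I\times J_*$. Recompute (2) to obtain $\psi^*_u$.
> 3. For each statistic, set $\hat p=(1+\#\{u:\psi_u^*\ge\psi\})/(1+n_{\rm perm})$.
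> 4. Return $p_{\rm test}$, which is four times the smallest $\hat p$, truncated at one.

The permutations leave the proxies unchanged, so Algorithm 1 is run only once. The level is unaffected by misspecification of the dimension.

## 4 Application to stochastic blockmodels

Suppose that senders have layer-specific labels and receivers have time-specific labels, in two balanced communities. Let an edge have probability $a/n$ when the labels agree and $b/n$ otherwise, with $b/a\in(0,1)$ fixed. Under the alternative, $s=o(n)$ senders change their label in one layer. Taking $\rho=a/n$ and latent positions $(\sqrt{a+b},\pm\sqrt{a-b})/\sqrt{2a}$, we have $\delta^2\asymp s/K$ and

$$
\lambda=(1+o(1))\,K\sqrt T\,\frac{(a-b)^2}{2(a+b)} .
$$

By Theorem 3.2(a), any prescribed power below one is reached for large $n$ when

$$
\lambda\ge1+\varepsilon\qquad\text{and}\qquad s\ge C\,\frac{\sqrt{nK}}{aT}\Big(1+\frac1{aK}\Big).
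$$

Each individual graph may thus have average degree of order $1/(K\sqrt T)$, which can tend to zero.

## 5 Conclusion

We have determined the minimax separation for testing equality of layers in a dynamic multiplex random dot product graph. The result is uniform in the number of layers, the number of time points and the density, outside an arbitrarily small window around the Kesten–Stigum threshold.

The dimension and the conditioning constant are held fixed, the lower bounds require $d\ge2$, and the critical window is not treated. The threshold is sharp in the minimax sense, so particular submodels may be easier. The exponent in the running time of Algorithm 1 grows as $\varepsilon$ or $\beta$ decreases, and we have not studied the procedure numerically.

## Appendix A: Proofs

### A.1 Intermediate results

Put $N=nK$ and $\nu=\rho K$, so that $\theta=\nu\sqrt{nm}$. Let $\Sigma_{ij}=\sum_kP^k_{ij}(1-P^k_{ij})$. Away from loops, $S_{ij}$ has mean $M_{ij}$ and variance $\Sigma_{ij}$. Under Assumption 1, $0\le\Sigma_{ij}\le M_{ij}\le\nu$, and hence $\|\Sigma\|\le\|M\|$.

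If a random set $J$ contains each index independently with probability $q$, then fixed matrices $Q_j$ satisfy

$$
\mathbb E\Big\|\sum_{j\in J}Q_j-q\sum_jQ_j\Big\|_F^2\le q\sum_j\|Q_j\|_F^2.\tag{5}
$$

Lemmas A.1 and A.2 are stated under the hypotheses of Theorem 3.4, so that $\theta\ge1$. Write $M=\sum_{a\le d}\sigma_au_av_a^\top$ for a singular value decomposition. From $u_a=Mv_a/\sigma_a$, $v_a=M^\top u_a/\sigma_a$, (4) and $m\ge n$, we get

$$
\|u_a\|_\infty,\ \|v_a\|_\infty\le\kappa^{-2}n^{-1/2}.\tag{6}
$$

The first lemma shows that $E_0$ contains vectors whose correlation with $u_1,\dots,u_d$ does not deteriorate as $\eta$ decreases.

**Lemma A.1.** *Let $(1+\varepsilon/2)^{2\ell}\ge1/\eta$ and $q=1-2\gamma$. Define $f_a=\eta^{-1}q^{-\ell}\sigma_a^{-2\ell}\sum_{i\in\Omega}u_a(i)\Gamma e_i\in E_0$. For $a,b\le d$,*

$$
\mathbb E\|f_a\|^2\le\frac4{\kappa^2\varepsilon}+O(1/n),\qquad \mathbb E\big(\langle u_b,f_a\rangle-\mathbf 1\{a=b\}\big)^2=O(1/n),
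$$

*where the implied constants depend only on $\kappa,\eta,\ell$.*

*Proof.* Call $(i_0,j_1,i_1,\dots,j_\ell,i_\ell)$ a *path* if its rows $i_h\in[n]$ are distinct, its columns $j_h\in[m]$ are distinct, and none of its $2\ell$ edges $(i_{h-1},j_h)$, $(i_h,j_h)$ is a loop. Then $f_a(i)$ is the sum, over paths with $i_0=i$, of

$$
\eta^{-1}q^{-\ell}\sigma_a^{-2\ell}\,u_a(i_\ell)\,\mathbf 1\{i_\ell\in\Omega\}\prod_{h=1}^\ell\mathbf 1\{j_h\in J_0\}S_{i_{h-1}j_h}S_{i_hj_h}.\tag{7}
$$

*Counting pairs of paths.* Group pairs of paths by the pattern of coincidences among their indices. The number of patterns depends only on $\ell$. Suppose that the union of the two paths has $x$ rows, $y$ columns and $e$ distinct edges.

In the expected product of the entries of $S$, an edge used once contributes $M_{ij}$, and an edge used twice contributes $\Sigma_{ij}+M_{ij}^2$. Expand these sums. A term in which $M_{ij}^2$ is chosen $e'-e$ times is at most $\nu^{e'}$, where $e\le e'\le4\ell$. Every column has degree at least two, so $e'\ge2y$. The pattern has at most $n^xm^y$ labelings. Since $m\ge n$ and $\theta\ge1$,

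$$
\sigma_a^{-4\ell}n^xm^y\nu^{e'}=\sigma_a^{-4\ell}\theta^{e'}n^{x-e'/2}m^{y-e'/2}\le\kappa^{-8\ell}n^{x+y-e'}.\tag{8}
$$

If the union is connected, then $e'\ge x+y-1$. Equality holds only if the union is a tree and $\Sigma$ is chosen on every shared edge.

*The norm.* In $\mathbb E\|f_a\|^2$ the two paths have the same starting row, so their union is connected. The two factors of $u_a$ contribute $O(1/n)$ by (6). By (8), all terms other than the equality cases sum to $O(1/n)$.

In an equality case, the paths agree for their first $h$ edges, with $0\le h\le2\ell$, and have no other vertex in common. For each $h$, extend the sum to all $n^xm^y$ labelings. The added labelings have a repeated index or a loop. They form a fraction $O(1/n)$ of all labelings, so by (6) and (8) they change the sum by $O(1/n)$.

Let $w_h=u_a$ for even $h$ and $w_h=v_a$ for odd $h$. In the extended sum, each of the two branches leaving the last shared vertex $z$ sums to $\sigma_a^{2\ell-h}w_h(z)$. The paths share $\lceil h/2\rceil$ columns, and they share their endpoint only if $h=2\ell$. The extended sum is therefore

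$$
\eta^{-\mathbf 1\{h=2\ell\}}\,q^{-\lceil h/2\rceil}\sigma_a^{-2h}\;\mathbf 1^\top\underbrace{\Sigma\,\Sigma^\top\Sigma\cdots}_{h\text{ factors}}\,(w_h\circ w_h),
$$

where $\circ$ is the entrywise product. By (6), $\|\mathbf 1\|\,\|w_h\circ w_h\|\le\kappa^{-2}$. The display is thus at most $\eta^{-\mathbf 1\{h=2\ell\}}\kappa^{-2}(q\lambda)^{-h}$. Now $q\lambda\ge(1-\varepsilon/4)(1+\varepsilon)\ge1+\varepsilon/2$. Summing over $h$ and using the choice of $\ell$ gives at most $\kappa^{-2}(2+2/\varepsilon)\le4/(\kappa^2\varepsilon)$.

*The inner products.* The mean of $\langle u_b,f_a\rangle$ is the sum over paths of $\sigma_a^{-2\ell}u_b(i_0)u_a(i_\ell)\prod_hM_{i_{h-1}j_h}M_{i_hj_h}$. Each summand is $O(n^{-\ell-1}m^{-\ell})$. Extending the sum to all labelings shows that the mean is

$$
\sigma_a^{-2\ell}u_b^\top(MM^\top)^\ell u_a+O(1/n)=\mathbf 1\{a=b\}+O(1/n).
$$

For the variance, the terms (7) of vertex-disjoint paths are independent. Every other pair has a connected union, so (8) is $O(n)$. This bound also covers the product of the two expectations, which corresponds to $e'=4\ell$. The four factors of $u_a$ and $u_b$ contribute $O(n^{-2})$. Hence the variance is $O(1/n)$. ∎

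The second lemma shows that step 3 of Algorithm 1 loses little signal when $\eta$ is small.

**Lemma A.2.** *Let $G=MM^\top/\theta^2$, let $\Pi_s$ be the orthogonal projection onto $E_s$, and let $\hat\Pi=\hat U\hat U^\top$. For an absolute constant $C$,*

$$
\mathbb E\|\Pi_0G\Pi_0-\hat\Pi G\hat\Pi\|\le C\gamma^{-1/2}\big(\sqrt{\bar d\eta}+n^{-1/4}\big).
$$

*Proof.* If round $s$ takes place, then $d_{s-1}\le4^{1-s}|\Omega|$, and in particular $4^{s-1}\le n$. Let $\mathcal F_s$ be generated by the column split, $\Omega$, and the columns in $J_0,\dots,J_{s-1}$. The space $E_{s-1}$ is $\mathcal F_s$-measurable. Write

$$
\hat G_s/(\gamma_s\theta^2)=G+B_s+W_s,
$$

where $G+B_s$ is the conditional mean of the left side given $\mathcal F_s$.

*The bias.* We have $\mathbb E(\hat G_s\mid\mathcal F_s)=\sum_{j\in J_s}Q_j$. Here $Q_j$ is $M_{\cdot j}M_{\cdot j}^\top$ with its diagonal, and the row and column of $i(j)$, set to zero. Thus $\|Q_j\|_F\le\nu^2n$ and $\|Q_j-M_{\cdot j}M_{\cdot j}^\top\|_F\le\nu^2\sqrt{3n}$. By (5),

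$$
\mathbb E\|B_s\|\le(m\gamma_s)^{-1/2}+\sqrt{3/n}\le3(n\gamma_s)^{-1/2}.\tag{9}
$$

*The noise.* Fix unit vectors $x,z$ and a column $j$. Expand $\sum_{i\ne i'}x_iz_{i'}S_{ij}S_{i'j}$ in the centered entries. The quadratic and linear parts are uncorrelated. The quadratic part has variance at most $\nu^2\sum_{i<i'}(x_iz_{i'}+x_{i'}z_i)^2\le2\nu^2$. In the linear part, the $i$-th coefficient has absolute value at most $\nu\sqrt n(|x_i|+|z_i|)$, so its variance is at most $4\nu^3n$. Using $\theta\ge1$ and $m\ge n$, we obtain, for $\mathcal F_s$-measurable unit vectors,

$$
\mathbb E\{(x^\top W_sz)^2\mid\mathcal F_s\}\le\frac{|J_s|(2\nu^2+4\nu^3n)}{\gamma_s^2\theta^4}\le V_s:=\frac{6|J_s|}{\gamma_s^2mn}.\tag{10}
$$

*One round.* Put $\Pi=\Pi_{s-1}$, $H=\Pi G\Pi$ and $\hat H=\Pi(G+B_s+W_s)\Pi$. Let $\Pi_H$ be the projection onto the range of $H$, which has dimension at most $\bar d$. By construction, $\|(\Pi-\Pi_s)\hat H\|=\sigma_{d_s+1}(\hat H)$. Weyl's inequality gives

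$$
\sigma_{d_s+1}(\hat H)\le\|B_s\|+\frac{\|\Pi W_s\Pi\|_F}{\sqrt{d_s+1-\bar d}}.
$$

Since $H=H\Pi_H$, we also have

$$
\|(\Pi-\Pi_s)H\|\le\sigma_{d_s+1}(\hat H)+\|B_s\|+\|\Pi W_s\Pi_H\|_F .
$$

The identity $H-\Pi_sG\Pi_s=(\Pi-\Pi_s)H+\Pi_sH(\Pi-\Pi_s)$ now yields

$$
\|H-\Pi_sG\Pi_s\|\le4\|B_s\|+\frac{2\|\Pi W_s\Pi\|_F}{\sqrt{d_s+1-\bar d}}+2\|\Pi W_s\Pi_H\|_F.
$$

By (10), the two squared Frobenius norms have conditional means at most $d_{s-1}^2V_s$ and $\bar d\,d_{s-1}V_s$. Moreover, $d_{s-1}\le4d_s+3\le7\bar d(d_s+1-\bar d)$. The last two terms therefore have total conditional mean at most

$$
8(\bar d\,d_{s-1}V_s)^{1/2}\le8(\bar d\,4^{1-s}|\Omega|V_s)^{1/2}.
$$

As $\mathbb E|\Omega|=\eta n$ and $\mathbb EV_s=6/(\gamma_sn)$, the expectation of the right side is at most $8(24\bar d\eta/\gamma)^{1/2}2^{-s/2}$. Summing this bound and four times (9) over all $s$ with $4^{s-1}\le n$ proves the lemma. ∎

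The third lemma concerns one of the four statistics. Let $\Delta$ have rows $X_i^k-\bar X_i$ for $i\in I$ and $k\in[K]$. Let $X_{I'}$ have rows $X^k_i$ for $i\in I'$ and $k\in[K]$. Define a matrix $B$ and numbers $b,g$ by

$$
\begin{aligned}
&\text{for }R^{(1)}:&&B=\rho X_{I'},&&b=\rho\sqrt N,&&g=1+1/(\rho\sqrt N);\\
&\text{for }R^{(2)}:&&B=\nu\textstyle\sum_{i\in I'}\hat U_i\bar X_i^\top,&&b=\nu\sqrt n,&&g=1+\sqrt{\bar d}/(\rho N).
\end{aligned}
$$

**Lemma A.3.** *Let Assumption 1 hold, and condition on the two splits and on $\hat U$. Suppose that $\Delta\ne0$ and, for some $c_1>0$,*

$$
\sigma_d\Big(\sum_{j\in J_*}Y_jY_j^\top\Big)\ge c_1m,\qquad\sigma_d(B)\ge c_1b.\tag{11}
$$

*If $n\ge16/c_1^4$ and $n_{\rm perm}\ge8/\alpha$, then, with $C$ depending only on $c_1$,*

$$
\mathbb P(\hat p>\alpha/4)\le\frac{Ct}{\alpha},\qquad t=\frac{g\sqrt N}{\rho m\|\Delta\|_F^2}+\frac gm .
$$

*Proof.* The conditioning does not affect the law of the columns in $J_*$. The vectors $Z_j$ and $R_j$, for $j\in J_*$, are mutually independent. With $\xi_j=Z_j\otimes R_j$, we have $\psi=\sum_{j\ne j'}\langle\xi_j,\xi_{j'}\rangle$. Put $\mu_j=\mathbb E\xi_j$, $\mu=\sum_{j\in J_*}\mu_j$ and $\Lambda=\rho b\|\Delta\|_F$.

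*The mean.* Let $\Delta^{(j)}$ and $B^{(j)}$ be $\Delta$ and $B$ with the contribution of node $i(j)$ set to zero. Then $\mathbb EZ_j=\rho\Delta^{(j)}Y_j$ and $\mathbb ER_j=B^{(j)}Y_j$. For both proxies, $\|B\|,\|B^{(j)}\|\le b$ and $\|B-B^{(j)}\|\le b/\sqrt n$. Each node corresponds to $T$ columns, so the Cauchy–Schwarz inequality gives $\sum_j\|\Delta-\Delta^{(j)}\|_F\le m\|\Delta\|_F/\sqrt n$. Viewing $\mu$ as a matrix, we obtain

$$
\|\mu_j\|\le\Lambda,\qquad\Big\|\mu-\rho\Delta\Big(\sum_{j\in J_*}Y_jY_j^\top\Big)B^\top\Big\|_F\le\frac{2m\Lambda}{\sqrt n}.
$$

By (11), the vector $\mu$ has norm at least $c_1^2m\Lambda/2$. Hence

$$
\mathbb E\psi=\|\mu\|^2-\sum_j\|\mu_j\|^2\ge2z,\qquad z:=c_1^4m^2\Lambda^2/16 .
$$

*The variance.* We have $\operatorname{Cov}(Z_j)\preceq\rho\,\mathrm{Id}$, $\operatorname{Cov}(R_j^{(1)})\preceq\rho\,\mathrm{Id}$ and $\operatorname{Cov}(R_j^{(2)})\preceq\nu\,\mathrm{Id}$. The dimensions are at most $N$, $N$ and $\bar d$. Therefore $C_j=\operatorname{Cov}(\xi_j)$ satisfies

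$$
\|C_j\|_F\le\|\mathbb EZ_jZ_j^\top\|_F\,\|\mathbb ER_jR_j^\top\|_F\le(\rho\sqrt N+\rho^2\|\Delta\|_F^2)\,b^2g=tm\Lambda^2 .
$$

It follows that

$$
\operatorname{Var}\psi=2\sum_{j\ne j'}\operatorname{tr}(C_jC_{j'})+4\sum_j(\mu-\mu_j)^\top C_j(\mu-\mu_j)\le(2t^2+4t)m^4\Lambda^4 .
$$

*The permuted statistic.* Let $Z_{ij}\in\mathbb R^K$ be the block of $Z_j$ for node $i$. Since $S_{ij}$ is a nonnegative integer,

$$
\|Z_{ij}\|^2=S_{ij}-S_{ij}^2/K\le S_{ij}(K-1)/K,
$$

so $\mathbb E\|Z_{ij}\|^2\le(K-1)\rho$. Under the joint law of the data and the permutations, the permuted blocks are independent and centered. Their covariances are

$$
\frac{\mathbb E\|Z_{ij}\|^2}{K-1}\Big(\mathrm{Id}-\frac{\mathbf 1\mathbf 1^\top}K\Big)\preceq\rho\,\mathrm{Id}.
$$

The preceding variance computation, now with all means equal to zero, gives $\mathbb E(\psi_1^*)^2\le2t^2m^4\Lambda^4$.

If $\psi>z$ and $\hat p>\alpha/4$, then more than $\alpha(1+n_{\rm perm})/8$ of the permuted statistics exceed $z$. By the inequalities of Markov and Chebyshev,

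$$
\mathbb P(\hat p>\alpha/4)\le\mathbb P(\psi\le z)+\frac8\alpha\mathbb P(\psi_1^*>z)\le\frac{C(t+t^2)}\alpha .
$$

This proves the claim for $t\le1$, and the claim is trivial for $t>1$. ∎

### A.2 Proof of Theorem 3.4

Let $U=[u_1,\dots,u_d]$ and $F=[f_1,\dots,f_d]$. Put $C_1=24d/(\kappa^2\varepsilon\beta)$ and $c_0=\kappa^4/(4C_1)$. These constants do not depend on $\eta$ or $\ell$. By Lemma A.2 and Markov's inequality, we can choose $\eta$ so small that, for every $\ell$ and all large $n$,

$$
\|\Pi_0G\Pi_0-\hat\Pi G\hat\Pi\|\le c_0/2
$$

with probability at least $1-\beta/3$. Then choose $\ell$ as in Lemma A.1. For large $n$, that lemma shows that each of the events $\|F\|_F^2\le C_1$ and $\sigma_d(U^\top F)\ge1/2$ has probability at least $1-\beta/3$.

Suppose that all three events occur. Since $F=\Pi_0F$, we have $\sigma_d(\Pi_0U)^2\ge1/(4C_1)$. By (4), $\sigma_d(\Pi_0G\Pi_0)\ge c_0$, and so

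$$
\sigma_d(\hat U^\top M)^2=\theta^2\sigma_d(\hat\Pi G\hat\Pi)\ge c_0\theta^2/2 .
$$

Finally, $\hat U^\top M=\nu\hat U^\top\bar XY^\top$ and $\|Y\|\le\sqrt m$. Hence $\sigma_d(\hat U^\top\bar X)^2\ge c_0n/2$. ∎

### A.3 Proof of Theorem 3.1

Fix one of the four statistics. Condition on the splits, on $\Omega$, and on all entries outside the cells $I\times J_*$. This determines the proxies. Under $H_0$, the law of the remaining entries is invariant under the group of cellwise permutations of the layers. Hence $\psi,\psi_1^*,\dots,\psi^*_{n_{\rm perm}}$ are exchangeable, and $\mathbb P(\hat p\le\alpha/4)\le\alpha/4$. A union bound completes the proof. ∎

### A.4 Proof of Theorem 3.2

Take $\eta$ and $\ell$ from Theorem 3.4. We verify (11) for both choices of $I'$, using (5) and Markov's inequality. Each of the following conclusions fails with probability $O(1/n)$.

- The matrix $\sum_{j\in J_*}Y_jY_j^\top$ has mean $\gamma Y^\top Y$ and mean squared deviation at most $m$. Its smallest eigenvalue is thus at least $\gamma\kappa^2m/2$.
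- The matrix $X_{I'}^\top X_{I'}$ has mean $X^\top X/2$ and mean squared deviation at most $nK^2$. Thus $\sigma_d(B)\ge\kappa b/2$ for the first proxy.
- Given $\hat U$, the matrix $\sum_{i\in I'}\hat U_i\bar X_i^\top$ has mean $\hat U^\top\bar X/2$ and mean squared deviation at most $\bar d$. On the event in Theorem 3.4, we thus have $\sigma_d(B)\ge cb/4$ for the second proxy.

For one of the two choices of $I$, we have $\|\Delta\|_F^2\ge K\delta^2/2$. For this choice, the quantity $t$ in Lemma A.3 satisfies

$$
t\le\frac{2g}{\rho T\sqrt{nK}\,\delta^2}+\frac gm .
$$

For (a), use the second proxy. The first term is at most $2\sqrt{\bar d}\,r^2/\delta^2$. Since $\rho Nm=\theta\sqrt{nm}\ge n$, the second is at most $(1+\sqrt{\bar d})/n$. The event in Theorem 3.4 fails with probability at most $\beta$.

For (b), use the first proxy. The first term equals $2\tilde r^2/\delta^2$. Since $\delta^2\le n$, the second is at most $1/n+\tilde r^2/n\le1/n+\tilde r^2/\delta^2$.

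As $p_{\rm test}>\alpha$ implies $\hat p>\alpha/4$ for every statistic, Lemma A.3 gives both claims. ∎

### A.5 Proof of Theorem 3.3

*Construction.* Let $n'=2\lfloor n/(2d-2)\rfloor$, $m'=n'T$ and $N'=n'K$. For large $n$, we have $n'\ge n/d$. Choose disjoint sets $\mathcal V_1,\dots,\mathcal V_{d-1}$ of $n'$ nodes each. Let $\rho\le1$, $p=\rho/20$ and $0\le h\le1/4$.

Take signs $x_i$ for $i\in\mathcal V_1$, and signs $y_j$ for the columns with $i(j)\in\mathcal V_1$. For $l\le\lfloor K/2\rfloor$, take signs $\zeta_i^{2l-1}=-\zeta_i^{2l}$, and put $\zeta_i^K=0$ if $K$ is odd. Set $w_i^k=x_i/2+h\zeta_i^k$. The functions $g_0(w)=1-e^{-p}\cosh(pw)$ and $g_1(w)=e^{-p}\sinh(pw)$ satisfy

$$
g_0(w)+g_1(w)y=1-e^{-p(1+wy)},\qquad y=\pm1.\tag{12}
$$

For the rows and columns belonging to $\mathcal V_1$, define

$$
X_i^k=\frac{\sqrt2}{20p}\{g_0(w_i^k)e_1+g_1(w_i^k)e_d\},\qquad Y_j=\frac{e_1+y_je_d}{\sqrt2}.
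$$

For those belonging to $\mathcal V_a$ with $2\le a\le d-1$, put $X_i^k=\sqrt2e_a/20$ and $Y_j=e_a/\sqrt2$. All other latent positions are zero. The null hypothesis holds when $h=0$.

Only the block of $\mathcal V_1$ depends on the signs or on $h$. By (12), this block can be generated by drawing independent Poisson counts with means $p(1+w_i^ky_j)$, recording which counts are nonzero, and erasing loops. It therefore suffices to bound total variation distances for the Poisson counts.

*Membership in the class.* Let $\mathcal G$ be the event that the averages of $x$ and of $y$ are at most $n^{-1/4}$ in absolute value. From (12) and $|1-e^{-u}-u|\le u^2/2$ for $u\ge0$,

$$
\big\|p^{-1}(g_0(w),g_1(w))-(1,w)\big\|\le2p\le1/10\qquad\text{for }|w|\le3/4.\tag{13}
$$

All rows therefore have norm at most one. On $\mathcal G$, for $n\ge16$, we have $\sigma_d(Y)^2\ge m'/4$ and $\sigma_2([\mathbf 1,x/2])\ge\sqrt{n'/8}$. Since $\sum_k\zeta_i^k=0$, (13) gives

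$$
\sigma_d(\bar X)\ge\frac{\sqrt2}{20}\Big(\frac1{\sqrt8}-\frac1{10}\Big)\sqrt{n'}\ge\frac{\sqrt{n'}}{60}.
$$

Also $\sigma_d(X)\ge\sqrt K\sigma_d(\bar X)$. On $\mathcal G$, both assumptions thus hold with the constant $\kappa_d$.

*Separation.* As $g_1'\ge pe^{-p}$, we have $\|X^{2l-1}-X^{2l}\|_F\ge h\sqrt{n'}/8$. The triangle inequality and $\lfloor K/2\rfloor\ge K/3$ give

$$
\delta_1\ge h\sqrt{n'}/24.\tag{14}
$$

*Reduction.* The signs $y_j$ and $\zeta_i^{2l}$ will be independent and uniform. The vector $x$ will be fixed and balanced in (a), and independent and uniform in (b). In both cases $\mathbb P(\mathcal G)\to1$, uniformly in $K$ and $T$. Let $\mathbb P_h$ be the resulting mixture law of the counts.

Suppose that $\lambda\ge L$ on $\mathcal G$ under both mixtures, and that $\mathrm{TV}(\mathbb P_0,\mathbb P_h)\le\beta/2$. A test of level $\alpha$ then rejects with probability at most $\alpha+\beta/2+o(1)$ under $\mathbb P_h$. For large $n$, its power is at most $\alpha+\beta$ at some member of $\mathcal C(L)$ that satisfies (14). It remains to choose $\rho$ and $h$.

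*Part (a).* Take $\rho=L/(\kappa_d^4nK\sqrt T)\le1$. By (4), $\lambda\ge L$ on $\mathcal G$. Moreover, $r^2\ge\kappa_d^8r_L^2$.

Since $\sum_{i,k}w_i^k=0$, a column with sign $y$ can be generated in two stages. First draw $D\sim\mathrm{Poisson}(\mu)$, where $\mu=pN'$. Then draw $D$ independent pairs $(i,k)$ with probabilities $(1+w_i^ky)/N'$. We give the statistician $D$ and these pairs, and we also reveal $y$ when $D\ge2$. This can only increase the total variation distance. When $D=1$, the sign is hidden and the single pair is uniform, whatever the values of $h$ and $\zeta$.

Let $\mathcal L_\zeta$ be the likelihood ratio of this observation for one column, relative to $h=0$. For two arrays $\zeta,\zeta'$, put

$$
\phi_y=\frac{h^2}{N'}\sum_{i,k}\frac{\zeta_i^k\zeta_i'^k}{1+x_iy/2},\qquad\text{so that}\qquad\frac1{N'}\sum_{i,k}\frac{(1+w_i^ky)(1+w_i'^ky)}{1+x_iy/2}=1+\phi_y .
$$

Note that $|\phi_y|\le1/8$. Summing over the values of $D$ gives

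$$
\mathbb E_0\mathcal L_\zeta\mathcal L_{\zeta'}=\mathbb P(D\le1)+\sum_{u\ge2}\mathbb P(D=u)\,\mathbb E_y(1+\phi_y)^u=\mathbb E_y\big[e^{\mu\phi_y}-\mu e^{-\mu}\phi_y\big].
$$

If $\mu\le1$, the bracket is at most $1+\mu(1-e^{-\mu})|\phi_y|+\mu^2\phi_y^2\le1+2\mu^2|\phi_y|$. If $\mu>1$, it is at most $e^{\mu|\phi_y|}+\mu|\phi_y|\le e^{2\mu|\phi_y|}$.

The columns are independent given $\zeta$. Taking $\zeta'$ to be an independent copy of $\zeta$, Jensen's inequality gives

$$
1+\chi^2(\mathbb P_h\,\|\,\mathbb P_0)\le\mathbb E_{\zeta,\zeta'}(\mathbb E_0\mathcal L_\zeta\mathcal L_{\zeta'})^{m'}\le\mathbb Ee^{|W|},\qquad W=2m'\min(\mu,\mu^2)\,\phi_y .
$$

Given $y$, the variable $\phi_y$ is a sum of at most $N'/2$ independent uniform signs, with coefficients at most $4h^2/N'$. For a constant $\tau>0$, choose

$$
h^2=\min\Big\{\frac1{16},\ \frac{\tau\sqrt{N'}}{6m'\min(\mu,\mu^2)}\Big\}.
$$

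Then $\mathbb EW^2\le\tau^2$ and $\mathbb Ee^{2|W|}\le2e^{2\tau^2}$. By the Cauchy–Schwarz inequality,

$$
\chi^2(\mathbb P_h\,\|\,\mathbb P_0)\le\mathbb E\big(|W|e^{|W|}\big)\le\sqrt2\,\tau e^{\tau^2}.
$$

For small $\tau=\tau(\beta)$, the total variation distance is at most $\beta/2$. Finally, $\mu\asymp\rho N$ and $r^2=T^{-1}\sqrt N\{(\rho N)^{-1}+(\rho N)^{-2}\}$. Hence $n'h^2\asymp\min(n,r^2)$, and (14) proves (a).

*Part (b).* Choose $p$ so that

$$
\lambda_0:=pK\sqrt{n'm'}/4=1-\varepsilon/2 .
$$

Then $p=O(1/n)$, so $\rho\le1$ for large $n$. By (12), the block of $M$ for $\mathcal V_1$ is $Kp(\mathbf 1\mathbf 1^\top+xy^\top/2)$, up to an entrywise error of at most $2Kp^2$. On $\mathcal G$, its two nonzero singular values are $(4+o(1))\lambda_0$ and $(2+o(1))\lambda_0$. The block for each other $\mathcal V_a$ has the single nonzero singular value $4\lambda_0$. Hence $\lambda=(1+o(1))\lambda_0\ge L$ for large $n$.

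Let $\mathbb Q$ be the law of independent $\mathrm{Poisson}(p)$ counts, and let $\mathcal L_h=d\mathbb P_h/d\mathbb Q$. For fixed parameters $(w,y)$ and $(w',y')$, the product of the two likelihood ratios has mean $\exp(p\langle w,w'\rangle\langle y,y'\rangle)$ under $\mathbb Q$. If the two parameters use the values $h$ and $h'$, then $\sum_k\zeta_i^k=0$ gives

$$
\langle w,w'\rangle=K\langle x,x'\rangle/4+hh'\langle\zeta,\zeta'\rangle .
$$

Put $z=\langle y,y'\rangle/\sqrt{m'}$. Averaging over $x,x',\zeta,\zeta'$ and using $\cosh u\le e^{u^2/2}$, we get

$$
\begin{aligned}
\mathbb E_{\mathbb Q}(\mathcal L_h-\mathcal L_0)^2&=\mathbb E\Big[\cosh\big(\lambda_0z/\sqrt{n'}\big)^{n'}\Big\{\cosh\big(2ph^2\sqrt{m'}\,z\big)^{n'\lfloor K/2\rfloor}-1\Big\}\Big]\\
&\le\mathbb E\big[e^{\lambda_0^2z^2/2}\big(e^{8h^4z^2}-1\big)\big].
\end{aligned}
$$

Here we used $p^2m'n'K=16\lambda_0^2/K\le8$. The last integrand is a power series in $z^2$ with nonnegative coefficients. The even moments of $z$, a normalized sum of independent signs, are at most those of a standard normal variable. Therefore, when $\lambda_0^2+16h^4<1$,

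$$
4\,\mathrm{TV}(\mathbb P_0,\mathbb P_h)^2\le\mathbb E_{\mathbb Q}(\mathcal L_h-\mathcal L_0)^2\le(1-\lambda_0^2-16h^4)^{-1/2}-(1-\lambda_0^2)^{-1/2}.
$$

The right side is at most $\beta^2$ for a small constant $h=h(\varepsilon,\beta)>0$. Now (14) proves (b). ∎

### A.6 Proofs of Corollaries 1 and 2

*Corollary 1.* The lower bounds follow from Theorem 3.3, with $\beta$ replaced by $(1-\alpha-\beta)/2$. No parameter has $\delta^2>n$, so $\delta_*(L)^2\le n$. Every member of $\mathcal C(L)$ has $\theta\ge L$ by (4), and hence $r\le r_L$. For $L\ge1+\varepsilon$, Theorem 3.2(a) with $\beta/2$ in place of $\beta$, together with Theorem 3.1, gives $\delta_*(L)\le Cr_L$. The statement for $\delta_1$ follows from $\delta_1\le\delta$. ∎

*Corollary 2(a).* Tune the test for the constants $\kappa/\sqrt2$, $\varepsilon=1/2$ and $\beta/2$. If $\delta^2\le\kappa^2n/2$, then (3) shows that both assumptions hold with $\kappa/\sqrt2$. By (4), $\lambda\ge\kappa^4\theta/4\ge\kappa^4C/4$, so Theorem 3.2(a) gives the claim for large $C$. Otherwise,

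$$
\frac{\tilde r^2}{\delta^2}\le\frac2{\kappa^2}\Big(\frac1{\rho n^{3/2}T\sqrt K}+\frac1{\rho^2n^2KT}\Big)\le\frac2{\kappa^2}\Big(\frac1C+\frac1{C^2}\Big),
$$

and Theorem 3.2(b) gives the claim. ∎

*Corollary 2(b).* Edge probabilities are at most one, so $\|YX_i^k\|^2\le nT$. Since $Y^\top Y/n$ has a positive definite limit, the rows of $X$ are uniformly bounded for large $n$. The same argument applies to $Y$. Divide both matrices by a common constant bound, and take $\rho$ to be the square of that bound. Assumption 1 then holds for some $\kappa>0$, the separation changes by a constant factor, and $\tilde r^2=O(n^{-1/2})$. By Theorem 3.2(b), the probability of not rejecting is

$$
O\big\{\alpha^{-1}\big(n^{-1/2}\delta_1^{-2}+n^{-1}\big)\big\},
$$

which proves the claim. ∎

## References

Banks, J., Moore, C., Vershynin, R., Verzelen, N. and Xu, J. (2018) Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. *IEEE Transactions on Information Theory*, 64, 4872–4894.

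Baum, M., Sanna Passino, F. and Gandy, A. (2024) Doubly unfolded adjacency spectral embedding of dynamic multiplex graphs. arXiv:2410.09810.

Baum, M., Sanna Passino, F. and Gandy, A. (2025) Statistical hypothesis testing for differences between layers in dynamic multiplex networks. arXiv:2512.03983.

Brahma, R., Agterberg, J. and Chen, Y. (2026) Two-sample hypothesis testing for subspace equality in network data. arXiv:2606.06482.

Chen, S. X. and Qin, Y.-L. (2010) A two-sample test for high-dimensional data with applications to gene-set testing. *The Annals of Statistics*, 38, 808–835.

Feldman, V., Perkins, W. and Vempala, S. (2015) Subsampled power iteration: a unified algorithm for block models and planted CSP's. In *Advances in Neural Information Processing Systems*, 28.

Florescu, L. and Perkins, W. (2016) Spectral thresholds in the bipartite stochastic block model. In *Conference on Learning Theory*. arXiv:1506.06737.

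Gangrade, A., Venkatesh, P., Nazer, B. and Saligrama, V. (2018) Testing changes in communities for the stochastic block model. arXiv:1812.00769.

Ghoshdastidar, D., Gutzeit, M., Carpentier, A. and von Luxburg, U. (2020) Two-sample hypothesis testing for inhomogeneous random graphs. *The Annals of Statistics*, 48, 2208–2229.

Hopkins, S. B. and Steurer, D. (2017) Efficient Bayesian estimation from few samples: community detection and related problems. In *IEEE Symposium on Foundations of Computer Science*.

Ingster, Y. I. and Suslina, I. A. (2003) *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Jin, J., Ke, Z. T., Luo, S. and Ma, Y. (2025) Optimal network pairwise comparison. *Journal of the American Statistical Association*, 120, 1048–1062.

Kesten, H. and Stigum, B. P. (1966) Additional limit theorems for indecomposable multidimensional Galton–Watson processes. *The Annals of Mathematical Statistics*, 37, 1463–1481.

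Kim, I., Balakrishnan, S. and Wasserman, L. (2022) Minimax optimality of permutation tests. *The Annals of Statistics*, 50, 225–251.

Liu, Z., Xu, G. and Zhang, H. (2026) Unfolding and fusion: debiased inference for generalized multilayer latent space models. arXiv:2602.19129.

Massoulié, L. (2014) Community detection thresholds and the weak Ramanujan property. In *ACM Symposium on Theory of Computing*.

Mossel, E., Neeman, J. and Sly, A. (2018) A proof of the block model threshold conjecture. *Combinatorica*, 38, 665–708.

Mossel, E. and Xu, J. (2016) Local algorithms for block models with side information. In *Innovations in Theoretical Computer Science*.

Stephan, L. and Zhu, Y. (2023) A non-backtracking method for long matrix and tensor completion. arXiv:2304.02077.

Tang, M., Athreya, A., Sussman, D. L., Lyzinski, V., Park, Y. and Priebe, C. E. (2017) A semiparametric two-sample hypothesis testing problem for random graphs. *Journal of Computational and Graphical Statistics*, 26, 344–354.

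Xie, F. and Huang, H.-H. (2026) Subspace inference for multilayer latent space networks: intrinsic geometry and one-step estimator. arXiv:2611.26985.
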